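\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}

\title{The Complexity of Certifying Exact Recovery by
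$\ell_1/\ell_2$ Minimization at Fixed Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For affine-constrained $\ell_1/\ell_2$ minimization with rational,
nonzero data, Liu and Lin showed that local exact recovery of a given
signal can be tested in polynomial time. This paper determines, for
every fixed sparsity order $s$, how far such a test can be extended.
Deciding uniform local recovery of $s$-sparse signals takes polynomial
time for $s\le9$ and is coNP-complete for each $s\ge10$. Hardness holds
even for matrices with the $\ell_1$ null-space property of order $s$.
For each $s\ge10$ there are also such matrices for which the locally
recovered signals $(t,1,\ldots,1)$, $t>1$, on a single support form
exponentially many connected components. The local hardness result
concerns exact decision and uses exponentially small margins. Deciding
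global recovery, either of one $s$-sparse signal or uniformly, takes
polynomial time for $s=1$ and is coNP-complete for each $s\ge2$, even
when uniform local recovery is known to hold. For $\ell_1$ minimization,
all these questions take polynomial time at every fixed order.
\end{abstract}

\section{Introduction}
A recovery guarantee is most useful when it can be checked for the
measurement matrix at hand. For $\ell_1$ minimization, recovery of all
signals with at most $s$ nonzero entries is equivalent to the null-space
property (NSP) of order $s$ \cite{FR}, namely
\begin{equation}\label{Eq_NSP}
 \norm{d_T}_1<\norm{d_{T^c}}_1
 \qquad(0\ne d\in\ker(A),\ |T|\le s).
\end{equation}
Only supports and signs matter in that model. For fixed $s$, a matrix
with $n$ columns can therefore be tested by $O(n^s)$ linear programs.

This paper studies the same verification question for the ratio model
\begin{equation}\label{Eq_ratio}
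 \min_{x\in\R^n}\ \Phi(x):=\frac{\norm x_1}{\norm x_2}
 \quad\text{subject to}\quad Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ and $b\ne0$. A signal $x$ with $Ax\ne0$ is
\emph{locally recovered} if it is a strict local minimizer of
\eqref{Eq_ratio} with $b=Ax$. It is \emph{globally recovered} if it is
the unique global minimizer. Uniform local or global recovery of order
$s$ requires the respective property at every point of
\[
 \X_s(A)=\{x\in\R^n:\norm x_0\le s,\ Ax\ne0\}.
\]
Recovery now depends on amplitudes, so each support carries a continuum
of different cases.

Sufficient recovery conditions for \eqref{Eq_ratio} appear in
\cite{YEX,RWDL,XNTW,YH}. Liu and Lin~\cite{LL} characterize local and
global recovery of a given signal, and reduce the local criterion to at
most $2n$ linear programs. For uniform recovery they derive sufficient
null-space conditions. Their local condition multiplies the left side of
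\eqref{Eq_NSP} by $c_s=\max\{1,(\sqrt s-1)/2\}$, and they show that this
coefficient cannot be lowered. Their optimality results refer to
particular families of scalar inequalities. They leave room for tests
of other forms that are both exact and efficient.

Several related problems are known to be intractable. Computing
null-space constants and certifying the restricted isometry property are
NP-hard when the order is part of the input \cite{TP,BDMS}, although
both take polynomial time at fixed order. Tao, Zhang, and
Zhao~\cite{TZZ} prove that solving \eqref{Eq_ratio} is strongly NP-hard.
In their instances, the number of nonzero entries of every feasible
point grows with the input. Bhattiprolu~\cite{B} proves a conditional
inapproximability result for the extremal ratio over a subspace. These
two results concern optimal values and do not address the recovery of
signals of fixed sparsity.

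The main results are collected below. The order $s$ is fixed, the input
is rational, and the uniform problems range over all real signals in
$\X_s(A)$.
\begin{center}
\begin{tabular}{llll}
\toprule
Recovery property & Polynomial time & coNP-complete & Source\\
\midrule
local, given signal & all $s$ & --- & \cite{LL}\\
global, given signal & $s=1$ & $s\ge2$ & Theorem~\ref{Th_point}\\
local, uniform & $s\le9$ & $s\ge10$ &
 Theorems~\ref{Th_small}, \ref{Th_local}\\
global, uniform & $s=1$ & $s\ge2$ & Theorem~\ref{Th_global}\\
\bottomrule
\end{tabular}
\end{center}
In each coNP-complete case, no necessary and sufficient condition can be
checked in polynomial time unless $\mathrm P=\mathrm{NP}$. Unless
$\mathrm{NP}=\mathrm{coNP}$, recovery in these cases does not even admit
efficiently verifiable certificates of polynomial size.

The third row is the central result. There are only polynomially many
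supports, and each individual signal is easy to test. Nevertheless, the
problem becomes hard at the first order for which $c_s>1$. The proof
writes the truth table of a satisfiability instance into the recovery
pattern of the signals $(t,1,\ldots,1)$ on one support, while preserving
the NSP. This also gives an unconditional exponential lower bound on the
number of connected components of the recovered set along that line.
The global reductions further show that both sufficient conditions for
uniform global recovery in \cite{LL} are coNP-hard to verify at each
fixed order $s\ge1$.

Two known ideas enter the reductions. Pairs of coordinates with a
prescribed sum encode Boolean variables, as in \cite{GJY,TZZ}. A single
nonlinear direction can carry an NP-hard problem, as shown by Pardalos
and Vavasis~\cite{PV} and Matsui~\cite{M}. The latter idea is related to
planar projections of polytopes with exponentially many vertices
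\cite{GHOT}. The main additional task here is to control all supports,
signs, and amplitudes at once, so that an unsatisfiable instance
produces no failure of recovery anywhere.

Section~\ref{Sec_geometry} collects the recovery criteria and the
geometric estimates. Section~\ref{Sec_point} treats a fixed signal, and
Section~\ref{Sec_uniform} treats uniform local and global recovery.

\section{Geometry of the Recovery Criteria}\label{Sec_geometry}
This section fixes notation, recalls the criteria of \cite{LL}, and
prepares the encoding used in the reductions.

The symbols $x_T$ and $A_T$ denote the subvector and the column submatrix
indexed by $T$, and $\one_k$ is the all-ones vector in $\R^k$. The letter
$S$ denotes the support of the signal $x$ under consideration. A
\emph{circuit} of $A$ is a nonzero null vector of minimal support. It is
determined up to scaling by that support. For $x\ne0$, put
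\[
 \gamma=\frac{\norm x_1}{\norm x_2^2},\qquad
 w(x)=\sgn(x)-\gamma x,\qquad
 \omega_i=1-\gamma|x_i|\quad(i\in S).
\]
Thus $w(x)$ vanishes outside $S$, and $|w_i(x)|=|\omega_i|$ on $S$.

Two standard facts from real algebraic geometry are used \cite{BPR}.
A set defined by a first-order formula over $\R$ with rational
coefficients has a quantifier-free description with rational
coefficients. Solvability of a system of rational polynomial equations
and inequalities is decidable in polynomial time when the degrees and
the number of variables are bounded.

\subsection{Pointwise Criteria}
\begin{lemma}[Liu and Lin \cite{LL}]\label{Lem_LL}
Let $Ax\ne0$.
\begin{itemize}
\item[(i)] The signal $x$ is locally recovered if and only if every
nonzero $d\in\ker(A)$ satisfies
\begin{equation}\label{Eq_local}
 |\ip{w(x)}d|<\norm{d_{S^c}}_1.
\end{equation}
For rational $A$ and $x$, this is decidable in polynomial time.
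\item[(ii)] The signal $x$ is globally recovered if and only if every
nonzero $d\in\ker(A)$ satisfies $\Phi(d)\ge\Phi(x)$, and also
$\Phi(x-(x_i/d_i)d)>\Phi(x)$ whenever $x_id_i<0$.
\item[(iii)] If $\norm x_0\le s$, $0\ne d\in\ker(A)$, and
$\Phi(d)>2\sqrt s$, then $\Phi(x+d)>\Phi(x)$.
\end{itemize}
\end{lemma}
Part (i) is Theorem~3.4, Proposition~3.7, and Remark~3.8 of \cite{LL}.
Part (ii) combines Lemma~2.8 and Theorem~3.16 there. Part (iii) follows
from Lemma~2.9 there, by which $\Phi(x+d)\le\Phi(x)$ implies
$\norm{d_{S^c}}_1\le\sqrt s\norm d_2$.

The next lemma locates $w(x)$. The coordinate bound behind part (iii)
is the one that yields $c_s$ in \cite[Theorem 4.2]{LL}.

\begin{lemma}\label{Lem_w}
Let $x\ne0$ and $r=|S|$.
\begin{itemize}
\item[(i)] $\sum_{i\in S}(2\omega_i-1)^2=r$.
\item[(ii)] If $r=1$, then $w(x)=0$. If $r\ge2$, then
$\norm{w(x)}_1<r-1$.
\item[(iii)] If $r\le9$, then $\norm{w(x)}_\infty<1$, unless $r=9$ and
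$x_S$ is a multiple of a signed permutation of $(4,\one_8)$.
\item[(iv)] If $s\ge\max\{r,2\}$, then \eqref{Eq_local} holds for every
$d\ne0$ with $\norm d_1\ge(2s-1)\norm d_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
The positive numbers $q_i=\gamma|x_i|$, $i\in S$, satisfy
$\sum q_i=\sum q_i^2=\Phi(x)^2$. This gives (i).

Let $J=\{i\in S:q_i>1\}$. If $J$ is empty, as it is when $r=1$, then
$\sum q_i(1-q_i)=0$ forces $w(x)=0$. Otherwise,
\[
 \sum_{i\in J}(q_i-1)<\sum_{i\in J}q_i(q_i-1)
 =\sum_{i\in S\setminus J}q_i(1-q_i).
\]
Hence $\norm{w(x)}_1<\sum_{i\in S\setminus J}(1-q_i^2)\le r-1$,
which proves (ii).

By (i), $(1-\sqrt r)/2\le\omega_i<1$. For $r\le9$, the value $-1$ can
occur only if $r=9$ and all other $\omega_j$ equal $1/2$. In that case
$q$ is a permutation of $(2,\frac12\one_8)$, proving (iii). Finally,
(ii) gives
$|\ip{w(x)}d|<(s-1)\norm d_\infty\le\norm{d_{S^c}}_1$ in (iv).
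\end{proof}

\subsection{Encoding of Boolean Constraints}
An instance $\I$ of positive one-in-three satisfiability consists of
$N\ge3$ variables and a family of three-element subsets of
$\{1,\ldots,N\}$. A \emph{solution} is a vector $v\in\{-1,1\}^N$ with
$v_i+v_j+v_k=-1$ for each triple $\{i,j,k\}$ in the family. Deciding
whether a solution exists is NP-complete \cite[Problem LO4]{GJ}.
Define the subspace
\[
 V=\{(\alpha,y)\in\R\times\R^N:
       y_i+y_j+y_k=-\alpha\text{ for each triple}\}.
\]
For $y\in\R^N$, let $u(y)$ be a nearest point of $\{-1,1\}^N$, let
$\bar y$ be the projection onto $[-1,1]^N$, and put
$E(y)=\norm{y-\bar y}_1$. Since a sum of three signs is odd,
\begin{equation}\label{Eq_round}
 (1,y)\in V,\quad\norm{y-u(y)}_\infty<2/3
 \quad\Longrightarrow\quad u(y)\text{ is a solution}.
\end{equation}
The identity $|\alpha+y_k|+|\alpha-y_k|=2\max\{|\alpha|,|y_k|\}$ will be
used repeatedly. For $\alpha=1$, its sum over $k$ is $2(N+E(y))$.

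For a vector $g$ and an integer $R\ge1$, let $[g]_R$ be the concatenation
of $R$ copies of $g/R$. Then $z=[g]_R$ satisfies
\begin{equation}\label{Eq_spread}
 \norm z_1=\norm g_1,\qquad
 \norm z_\infty\le\norm z_1/R,\qquad
 \norm z_2^2=\norm g_2^2/R\le\norm z_1^2/R.
\end{equation}
Each matrix constructed below is specified by its null space, which is
the image of $V$ under a rational linear map. Gaussian elimination
produces a rational matrix of full row rank with this null space in
polynomial time.

The local reduction needs a piecewise linear function that agrees with
the square of one linear form at the vertices of the cube and exceeds it
elsewhere on the cube. Set $\theta_k(y)=\sum_{j=k}^N4^{-j}y_j$, with
$\theta_{N+1}=0$ and $\theta=\theta_1$, and define
\[
 \ell_k(y)=2\cdot4^{-k}\Bigl(\frac{4^{-k}}3y_k+\theta_{k+1}(y)\Bigr),
 \qquad Q_0=\frac13\sum_{k=1}^N16^{-k},
 \qquad Q(y)=Q_0+\sum_{k=1}^N|\ell_k(y)|.
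\]

\begin{lemma}\label{Lem_Q}
If $v\in\{-1,1\}^N$, then $Q(v)=\theta(v)^2$. For every $y\in\R^N$,
\[
 Q(\bar y)-\theta(\bar y)^2+E(y)\ge\frac{16^{-N}}3\norm{y-u(y)}_1.
\]
The functions $\theta$ and $Q$ are Lipschitz in the $\ell_1$ norm with
constants $1/4$ and $1$. On $\{-1,1\}^N$, the function $\theta$ increases
in lexicographic order, in steps of at least $\frac43\,4^{-N}$.
\end{lemma}
\begin{proof}
Let $y\in[-1,1]^N$ and $c=4^{-k}$, so that $|\theta_{k+1}|\le c/3$.
Then $|\ell_k|\ge y_k\ell_k$, with equality if $|y_k|=1$. Since
$\theta_k=cy_k+\theta_{k+1}$,
\[
 \frac{c^2}3+y_k\ell_k
 =\theta_k^2-\theta_{k+1}^2+\frac{c^2}3(1-y_k^2).
\]
Summation gives $Q(y)\ge\theta(y)^2+\frac13\sum_k16^{-k}(1-y_k^2)$,
with equality at the vertices. For general $y$, apply this to $\bar y$
and use $1-\bar y_k^2\ge1-|\bar y_k|$ and
$\norm{y-u(y)}_1=\sum_k(1-|\bar y_k|)+E(y)$.

The coefficients of $\theta$ are at most $1/4$, and those of $\ell_k$
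are at most $\frac23\,16^{-k}$. This gives the Lipschitz bounds. If two
sign vectors first differ in position $k$, then $\theta$ is larger at
the lexicographically larger one by at least
$2\cdot4^{-k}-\frac23\,4^{-k}$.
\end{proof}

\section{Deciding Exact Recovery at a Fixed Signal}\label{Sec_point}
The local test of Lemma~\ref{Lem_LL}(i) sees the entries of a null vector
outside $S$ only through their $\ell_1$ norm. Global recovery also
depends on their Euclidean norm. The first lemma turns this dependence
into a reduction.

A function $\Gamma:[0,1]\to(0,\infty)$ is called \emph{admissible} if its
graph is defined by a first-order formula with rational coefficients and
there are rational constants $c,L>0$ with
\[
 c(\tau'-\tau)\le\Gamma(\tau')-\Gamma(\tau)\le L(\tau'-\tau)
 \qquad(0\le\tau\le\tau'\le1).
\]

\begin{lemma}\label{Lem_tail}
Fix an admissible $\Gamma$ and integers $C>\Gamma(1)$ and
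$R\ge\max\{C^2,2CL\}$. From $\I$, a rational $a>0$ can be computed in
polynomial time such that
\[
 z(\alpha,y)=\frac a{2N}\bigl[(\alpha\one_N+y,\ \alpha\one_N-y)\bigr]_R
\]
has the following properties, where $(1,y)\in V$ and $z=z(1,y)$.
\begin{itemize}
\item[(i)] $\norm z_1\ge\Gamma(0)$. If $\norm z_1\le C$, then
$\norm z_2\le1$.
\item[(ii)] If $y$ is a solution, then $\norm z_1\le C$ and
$\norm z_1<\Gamma(\norm z_2^2)$.
\item[(iii)] If $\I$ has no solution and $\norm z_1\le C$, then
$\norm z_1>\Gamma(\norm z_2^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a rational $a_0\in(0,\Gamma(0))$. For $a\in[a_0,C]$, put
$\lambda=a^2/(2N^2R)$ and $\tau_a=(2N-\frac12)\lambda\le1$. The function
$a\mapsto a-\Gamma(\tau_a)$ is $2$-Lipschitz, negative at $a_0$, and
positive at $C$. Its sign at a rational point is decided by fixed
quantifier-free formulas in $(a,\tau_a)$. Thus $O(\log N)$ bisection
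steps give a rational $a\in[a_0,C]$ with
\begin{equation}\label{Eq_a}
 |a-\Gamma(\tau_a)|<c\lambda/3.
\end{equation}
Direct computation gives
\[
 \norm z_1=a+\frac{aE(y)}N,\qquad
 \norm z_2^2=\tau_a+\lambda\Bigl(\frac12+\sum_k(y_k^2-1)\Bigr).
\]
Since $a>\Gamma(0)+c\tau_a-c\lambda/3>\Gamma(0)$, part (i) follows from
\eqref{Eq_spread}. For a solution $y$,
\[
 \Gamma(\norm z_2^2)\ge\Gamma(\tau_a)+c\lambda/2>a=\norm z_1,
\]
which proves (ii).

For (iii), put $D=\sum_k\max\{y_k^2-1,0\}$. By \eqref{Eq_round}, some
coordinate has $|y_k|\le1/3$ or $|y_k|\ge5/3$. In the first case
$\sum_k(y_k^2-1)\le D-8/9$, and in the second case $D\ge16/9$.
Both cases yield
\[
 \norm z_2^2\le\tau_a-\lambda/3+2\lambda D.
\]
The bound $\norm z_1\le C$ implies $\max\{1,|y_k|\}\le CN/a$ for all
$k$, so $D\le2CNE(y)/a$. By admissibility and \eqref{Eq_a},
\[
 \Gamma(\norm z_2^2)
 \le\Gamma(\tau_a)-\frac{c\lambda}3+\frac{2CL}R\,\frac{aE(y)}N
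 <a+\frac{aE(y)}N.\qedhere
\]
\end{proof}

For an integer $K\ge1$, the global reductions use a matrix with
\begin{equation}\label{Eq_kernel}
 \ker(A)=\{(\alpha\one_K,z(\alpha,y)):(\alpha,y)\in V\}.
\end{equation}
Call a null vector \emph{concentrated} if it is a nonzero multiple of
some $(\one_K,z(1,y))$ with $\norm{z(1,y)}_1\le C$. Every other nonzero
null vector $d$ has $\norm{z(\alpha,y)}_1>C|\alpha|$. By
\eqref{Eq_spread} and $R\ge C$, it satisfies
\begin{equation}\label{Eq_diffuse}
 \Phi(d)^2\ge\norm d_1/\norm d_\infty\ge C.
\end{equation}

The next lemma provides short certificates of failure.

\begin{lemma}\label{Lem_witness}
Let $A$ be any matrix and let $Ax\ne0$. Then $x$ is not globally
recovered if and only if one of the following holds.
\begin{itemize}
\item[(a)] Some circuit $d$ has $\Phi(d)<\Phi(x)$.
\item[(b)] Some $x'\ne x$ satisfies $Ax'=Ax$ and $\Phi(x')\le\Phi(x)$,
and $A_{\supp(x')}$ is injective.
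\end{itemize}
\end{lemma}
\begin{proof}
Sufficiency follows from Lemma~\ref{Lem_LL}(ii) and the definition.
Conversely, let $\tilde x\ne x$ be feasible with
$\Phi(\tilde x)\le\Phi(x)$. Let $B$ be the $\ell_1$ unit ball of
$W=\ker(A)+\R x$. If $\tilde x/\norm{\tilde x}_1$ is a vertex of the
polytope $B$, call it $e$. Otherwise, strict convexity of
$\norm\cdot_2^2$ gives a vertex $e$ with
$\Phi(e)<\Phi(\tilde x)\le\Phi(x)$. In neither case is $e$ parallel
to $x$.

Every $d\in W$ with $\supp(d)\subseteq\supp(e)$ is a multiple of $e$.
Indeed, $d'=d-\ip{\sgn(e)}d\,e$ satisfies $e\pm td'\in B$ for small $t$,
so $d'=0$. If $Ae=0$, then $e$ is a circuit and arises from the second
case, giving (a). If $Ae\ne0$, then $A_{\supp(e)}$ is injective, and the
feasible multiple of $e$ gives (b).
\end{proof}

\begin{theorem}\label{Th_point}
Consider the problem of deciding, for rational $A$ and rational
$x\in\X_s(A)$, whether $x$ is globally recovered. It is solvable in
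polynomial time for $s=1$ and is coNP-complete for each fixed $s\ge2$.
Hardness holds for $x=(\one_s,0)$ and matrices providing uniform local
recovery of order $s$.
\end{theorem}
\begin{proof}
The minimum value $1$ of $\Phi$ is attained exactly at the $1$-sparse
vectors. Hence a signal supported on $\{i\}$ is globally recovered if and
only if no other column of $A$ is a nonzero multiple of column $i$.
For general $s$, the support of $d$ or $x'$ in Lemma~\ref{Lem_witness}
is a certificate of failure that can be checked in polynomial time.

Let $s\ge2$. Use \eqref{Eq_kernel} with $K=2s-1$, the admissible function
\[
 \Gamma(\tau)=\sqrt{s(s-1+\tau)}-(s-1),
\]
and $C>\max\{4s,\Gamma(1)\}$. Every null vector has
$\norm d_1\ge(2s-1)\norm d_\infty$. Thus no nonzero $s$-sparse vector
lies in $\ker(A)$, and Lemma~\ref{Lem_w}(iv) gives uniform local
recovery. Moreover, $\Phi(d)\ge\sqrt{2s-1}\ge\Phi(x)$ for
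$x=(\one_s,0)$ and every nonzero null vector $d$.

By Lemma~\ref{Lem_LL}(ii), $x$ is globally recovered if and only if
$\Phi(x-d)>\sqrt s$ for all null vectors $d=(\one_K,z)$. If
$\norm z_1>C$, this follows from \eqref{Eq_diffuse} and
Lemma~\ref{Lem_LL}(iii). Otherwise, since $x-d=-(0_s,\one_{s-1},z)$,
the inequality reads $\norm z_1>\Gamma(\norm z_2^2)$. By
Lemma~\ref{Lem_tail}, $x$ is globally recovered exactly when $\I$ has
no solution.
\end{proof}

\section{Deciding Uniform Exact Recovery}\label{Sec_uniform}
For a fixed order, supports and signs can be enumerated in polynomial
time. This section determines when the remaining quantifier over
amplitudes can be handled efficiently.

\subsection{Uniform Local Exact Recovery}
Uniform local recovery of order one always holds
\cite[Remark 4.3]{LL}. Up to order nine, the amplitudes can be eliminated.

\begin{theorem}\label{Th_small}
Let $2\le s\le9$. A matrix $A$ provides uniform local recovery of order
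$s$ if and only if every $S$ with $2\le|S|\le s$ and $A_S\ne0$ satisfies
the following conditions.
\begin{itemize}
\item[(i)] $A_S$ is injective.
\item[(ii)] $\norm{d_{S\setminus\{j\}}}_1\le\norm{d_{S^c}}_1$ for all
$j\in S$ and $d\in\ker(A)$.
\item[(iii)] If $|S|=9$, every signed permutation of $(4,\one_8)$ placed
on $S$ is locally recovered.
\end{itemize}
For rational $A$, these conditions are decidable in polynomial time.
\end{theorem}
\begin{proof}
Suppose that uniform local recovery holds. Since $A_S\ne0$, some signal
with support $S$ belongs to $\X_s(A)$. Inequality \eqref{Eq_local} for
this signal implies (i). All signals with support $S$ then belong to
$\X_s(A)$, which gives (iii). For (ii), choose signs $\sigma_i$ and put
$x_j=1$ and $x_i=t\sigma_i$ for $i\in S\setminus\{j\}$. As
$t\downarrow0$, one has $w_j(x)\to0$ and $w_i(x)\to\sigma_i$. Passing to
the limit in \eqref{Eq_local} and maximizing over the signs gives (ii).

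Conversely, let $x\in\X_s(A)$, $r=|S|$, and $0\ne d\in\ker(A)$. The
matrix $A_S$ is injective, also when $r=1$, so $d_{S^c}\ne0$. If $r=1$,
then \eqref{Eq_local} holds because $w(x)=0$. The exceptional signals of
Lemma~\ref{Lem_w}(iii) are covered by (iii) and scale invariance. For all
other signals,
\[
 \rho:=\max\Bigl\{\norm{w(x)}_\infty,\frac{\norm{w(x)}_1}{r-1}\Bigr\}<1.
\]
The maximum of $\ip\xi{d_S}$ subject to $\norm\xi_\infty\le1$ and
$\norm\xi_1\le r-1$ is the sum of the $r-1$ largest entries of $|d_S|$.
Hence (ii) gives
$|\ip{w(x)}d|\le\rho\norm{d_{S^c}}_1<\norm{d_{S^c}}_1$.

Condition (ii) states that, for each $j$ and each sign vector $\sigma$,
the system $Ad=0$,
$\ip\sigma{d_{S\setminus\{j\}}}\ge1+\norm{d_{S^c}}_1$ is infeasible.
This is a linear programming problem. Condition (i) is a rank test, and
(iii) is covered by Lemma~\ref{Lem_LL}(i). There are $O(n^s)$ tests.
\end{proof}

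For the rest of this subsection, fix $s\ge10$ and put $p=s-1$. The
coefficient $\omega_i$ of a dominant entry can now fall below $-1$, and
the worst case in \eqref{Eq_local} is no longer piecewise linear in $d$.
Define
\[
 f(\beta)=\frac{p\beta-1+\sqrt{s(1+p\beta^2)}}2,\qquad
 x(t)=(t,\one_p,0),\qquad
 \psi(t)=\frac{t^2-2t-p}{t^2+2pt-p}.
\]
The function $f$ is smooth, with $f''>0$ and $|f'|\le s$. For
$\beta\ge0$,
\begin{equation}\label{Eq_ten}
 f(\beta)\ge(\sqrt{10}-1)/2>1.08.
\end{equation}
Since $\psi(t)=1-2s/(t+2p-p/t)$, the map $\psi$ is an increasing
bijection from $(1,\infty)$ onto $(-1,1)$. Write
$f_{\beta^*}(\beta)=f(\beta^*)+f'(\beta^*)(\beta-\beta^*)$ for the
tangent to $f$ at $\beta^*$.

\begin{lemma}\label{Lem_curve}
\begin{itemize}
\item[(i)] Let $0\le\beta\le1/(25p)$, $|d_1|=1$, and $|d_i|\le\beta$ for
$i\ge2$. Then $|\ip{w(x)}d|\le f(\beta)$ for every nonzero $s$-sparse $x$.
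\item[(ii)] Let $t>1$ and $d=(-1,\beta\one_p,z)$, with $z$ arbitrary.
Then $\ip{w(x(t))}d=f_{\psi(t)}(\beta)$, and this number is positive
for $\beta\ge0$.
\item[(iii)] If $t>1$ is rational, then $f$, $f'$, and $f''$ take
rational values at $\psi(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Pad $\omega$ with zeros to length $s$. Lemma~\ref{Lem_w}(i) gives
$\norm{2\omega-\one_s}_2=\sqrt s$. Hence, for $\xi\in\R^s$,
\begin{equation}\label{Eq_sphere}
 \ip\omega\xi\le\tfrac12\ip{\one_s}\xi+\tfrac12\sqrt s\norm\xi_2,
\end{equation}
with equality if $2\omega-\one_s$ is a positive multiple of $\xi$.

In (i), suppose first that $1\notin S$ or $\omega_1\ge0$. Then
$|w_1(x)|\le1$, so Lemma~\ref{Lem_w}(ii) and \eqref{Eq_ten} give
$|\ip{w(x)}d|\le1+p\beta\le1.04<f(\beta)$. If $\omega_1<0$, take
$\xi_1=-1$ and $\xi_i=\beta\sgn(\omega_i)$ otherwise. Then
$|\ip{w(x)}d|\le\ip\omega\xi\le f(\beta)$ by \eqref{Eq_sphere}.

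For $x=x(t)$, one has $\gamma=(t+p)/(t^2+p)$ and
\begin{equation}\label{Eq_normal}
 2\omega-\one_s=\frac{t^2+2pt-p}{t^2+p}\,(-1,\psi(t)\one_p).
\end{equation}
By \eqref{Eq_sphere}, the affine function
$\beta\mapsto\ip\omega{(-1,\beta\one_p)}$ lies below $f$ and meets it at
$\psi(t)$. It is therefore the tangent there. Positivity follows from
$\omega_1<0<\omega_i$ for $i\ge2$. Finally, taking norms in
\eqref{Eq_normal} gives
$\sqrt{s(1+p\psi(t)^2)}=s(t^2+p)/(t^2+2pt-p)$, which proves (iii).
\end{proof}

The following proposition places the function $Q$ of Lemma~\ref{Lem_Q}
along a short arc of the graph of $f$. Each solution of $\I$ produces a
point just below that graph.

\begin{proposition}\label{Prop_program}
Fix $s\ge10$. From an instance $\I$ with $N$ variables, a rational matrix
$A$ with $n=O(N)$ columns can be computed in polynomial time such that
the following statements hold.
\begin{itemize}
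\item[(i)] $A$ satisfies the NSP of order $s$.
\item[(ii)] If $\I$ has no solution, then $A$ provides uniform local
recovery of order $s$.
\item[(iii)] There are numbers $t_v>1$, $v\in\{-1,1\}^N$, increasing in
lexicographic order, such that $x(t_v)$ is locally recovered if and only
if $v$ is not a solution.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Construction.}
Fix a rational $t_0>1$ with $\beta_0:=\psi(t_0)\in(0,1/(50p)]$. Put
\[
 f_0=f(\beta_0),\quad f_1=f'(\beta_0),\quad
 \kappa=\frac{f''(\beta_0)}2,\quad
 R=\Bigl\lceil\frac{4s}{\beta_0}\Bigr\rceil,\quad
 \mu=\frac{64^{-N}}6,\quad\eps=\eps_0\mu.
\]
The rational constant $\eps_0>0$ depends only on $s$. It is chosen so
that, for all $N$,
\[
 \eps\le\beta_0,\qquad\kappa\eps\le1,\qquad(RN+s+1)\eps\le1,
\]
and so that, for all $\zeta,\zeta^*\in[-1,1]$,
\begin{equation}\label{Eq_taylor}
 \Bigl|f_{\beta_0+\eps\zeta^*}(\beta_0+\eps\zeta)-f_0-f_1\eps\zeta
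 -\kappa\eps^2\bigl(\zeta^2-(\zeta-\zeta^*)^2\bigr)\Bigr|
 \le\tfrac12\kappa\eps^2\mu.
\end{equation}
This is possible because the left side is $O(\eps^3)$ by Taylor's
theorem. The case $\zeta^*=\zeta$ estimates $f$ itself.

Let $g(\alpha,y)\in\R^{3N+1}$ consist of the entry
\[
 g_0(\alpha,y)=\bigl(f_0-RN\eps+\kappa\eps^2(Q_0-\mu)\bigr)\alpha
 +f_1\eps\theta(y)
\]
and, for $k=1,\ldots,N$, the three entries
\[
 \kappa\eps^2\ell_k(y),\qquad
 \tfrac12R\eps(\alpha+y_k),\qquad\tfrac12R\eps(\alpha-y_k).
\]
Choose $A$ with
\[
 \ker(A)=\bigl\{\bigl(-\alpha,\ (\beta_0\alpha+\eps\theta(y))\one_p,\
 [g(\alpha,y)]_R\bigr):(\alpha,y)\in V\bigr\}.
\]
Here $n=s+R(3N+1)$, and all coefficients are rational with $O(N)$ bits.
For $\alpha=1$, write the null vector as $d=(-1,\beta\one_p,z)$, where
$\beta=\beta_0+\eps\theta(y)$. The inequality $|g_0|\ge g_0$ gives
\begin{equation}\label{Eq_tailnorm}
 \norm z_1\ge f_0+f_1\eps\theta(y)+\kappa\eps^2(Q(y)-\mu)+R\eps E(y).
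\end{equation}
Equality holds for $y\in[-1,1]^N$, since there
$g_0(1,y)\ge f_0-(RN+s+1)\eps>0$.

\emph{Reduction to null vectors with one dominant entry.}
If $\norm d_1>2s\norm d_\infty$, then $d$ satisfies \eqref{Eq_NSP}. By
Lemma~\ref{Lem_w}(iv), it also satisfies \eqref{Eq_local} for every
nonzero $s$-sparse $x$. It remains to consider null vectors normalized by
$\norm d_\infty=1$ and $\alpha\ge0$, with $\norm d_1\le2s$. For these,
\[
 \norm{[g]_R}_\infty\le\frac{2s}R\le\frac{\beta_0}2,\qquad
 \eps|\theta(y)|\le\eps\norm y_1\le\frac{\norm g_1}R\le\frac{\beta_0}2.
\]
All entries after the first thus have absolute value at most
$3\beta_0/2<1$, which forces $\alpha=1$. Consequently,
\begin{equation}\label{Eq_shape}
 d=(-1,\beta\one_p,z),\qquad
 \norm z_\infty\le\frac{\beta_0}2\le\beta\le\frac{3\beta_0}2
 \le\frac{0.03}p.
\end{equation}
The first $s$ entries of $d$ are the largest in absolute value. Hence
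$\norm{d_T}_1\le1.03$ and $\norm{d_{T^c}}_1\ge\norm z_1$ whenever
$|T|\le s$.

\emph{The main estimate.}
For $v\in\{-1,1\}^N$, put $\beta_v=\beta_0+\eps\theta(v)$ and
$t_v=\psi^{-1}(\beta_v)$. The numbers $t_v$ are ordered as claimed, by
Lemma~\ref{Lem_Q}. Consider either of the choices
\[
 (\varphi,\delta)=(f,0)\qquad\text{or}\qquad
 (\varphi,\delta)=\bigl(f_{\beta_v},\ \theta(\bar y)-\theta(v)\bigr).
\]
In both cases $\varphi$ is $s$-Lipschitz. Replacing $y$ by $\bar y$
therefore changes
\[
 f_1\eps\theta(y)+\kappa\eps^2Q(y)-\varphi(\beta_0+\eps\theta(y))
\]
by at most $(s/2+1)\eps E(y)$. Since $R-s/2-1\ge1\ge\kappa\eps$,
inequalities \eqref{Eq_tailnorm} and \eqref{Eq_taylor}, followed by
Lemma~\ref{Lem_Q}, give
\begin{equation}\label{Eq_main}
\begin{aligned}
 \frac{\norm z_1-\varphi(\beta)}{\kappa\eps^2}
 &\ge Q(\bar y)-\theta(\bar y)^2+E(y)+\delta^2-\frac{3\mu}2\\
 &\ge\frac{16^{-N}}3\norm{y-u(y)}_1+\delta^2-\frac{64^{-N}}4.
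\end{aligned}
\end{equation}

\emph{Proof of (i).}
For a vector \eqref{Eq_shape}, take $\varphi=f$ in \eqref{Eq_main}.
Since $\kappa\eps^2\le1$, inequality \eqref{Eq_ten} gives
$\norm z_1\ge f(\beta)-1/256>1.03$. This proves the NSP. In particular,
all nonzero $s$-sparse signals belong to $\X_s(A)$.

\emph{Proof of (ii).}
If there is no solution, then $\norm{y-u(y)}_1\ge2/3$ by
\eqref{Eq_round}. Thus \eqref{Eq_main} gives $\norm z_1>f(\beta)$. For
every $x\in\X_s(A)$ and every vector \eqref{Eq_shape},
Lemma~\ref{Lem_curve}(i) yields
\[
 |\ip{w(x)}d|\le f(\beta)<\norm z_1\le\norm{d_{S^c}}_1.
\]

\emph{Proof of (iii).}
Suppose that $v$ is a solution, and take the null vector $d$ associated
with $(1,v)\in V$. Equality in \eqref{Eq_tailnorm}, the identity
$Q(v)=\theta(v)^2$, and \eqref{Eq_taylor} give
\[
 \norm z_1\le f(\beta_v)-\tfrac12\kappa\eps^2\mu
 <f(\beta_v)=\ip{w(x(t_v))}d.
\]
Hence $x(t_v)$ is not locally recovered.

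Suppose that $v$ is not a solution. By Lemma~\ref{Lem_curve}(ii), it
suffices to show that $\norm z_1>f_{\beta_v}(\beta)$ for every vector
\eqref{Eq_shape}. If $\norm{y-u(y)}_1\ge4^{-N}$, the last line of
\eqref{Eq_main} is positive. Otherwise $u(y)$ is a solution by
\eqref{Eq_round}, so $u(y)\ne v$. Lemma~\ref{Lem_Q} then gives
$|\delta|\ge(\frac43-\frac14)4^{-N}>4^{-N}$, and that line is again
positive.
\end{proof}

\begin{theorem}\label{Th_local}
For each fixed $s\ge10$, deciding whether a rational matrix provides
uniform local recovery of order $s$ is coNP-complete. Hardness holds for
matrices satisfying the NSP of order $s$.
\end{theorem}
\begin{proof}
The matrix of Proposition~\ref{Prop_program} provides uniform local
recovery exactly when $\I$ has no solution. This proves hardness.

For membership, suppose that \eqref{Eq_local} fails for $x\in\X_s(A)$
and a nonzero null vector $d$. After a change of sign,
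$\norm{d_{S^c}}_1-\ip{w(x)}d\le0$. This expression is linear on a closed
orthant containing $d$. The intersection of that orthant with $\ker(A)$
is a pointed cone whose extreme rays are generated by circuits. Hence
some circuit also violates \eqref{Eq_local}. A certificate consists of
the support of this circuit, the set $S$, and the signs of $x_S$. Given
these data, the existence of $x$ is a system of polynomial inequalities
of bounded degree in at most $s$ variables, which is decidable in
polynomial time.
\end{proof}

The construction also has a consequence that needs no complexity
assumption.

\begin{example}\label{Ex_components}
Fix $s\ge10$, and let $\I$ have $N$ variables and the single triple
$\{N-2,N-1,N\}$. In lexicographic order, the sign vectors form $2^{N-3}$
blocks of eight. Each block contains a solution, but its first and last
members are not solutions. By Proposition~\ref{Prop_program}, both
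\[
 \{t>1:(t,\one_{s-1},0)\text{ is locally recovered}\}
\]
and its complement in $(1,\infty)$ have at least
$2^{N-3}=2^{\Omega(n)}$ connected components. All these signals have the
same support and signs, and $\ell_1$ minimization recovers each of them.
Since $t$ is the ratio of the largest to the smallest nonzero entry,
local recovery can switch exponentially often as this dynamic range grows.
\end{example}

\begin{remark}\label{Rem_margin}
Theorem~\ref{Th_local} concerns exact decision, and very small margins
are inherent in it. Suppose that $\ker(A)\ne\{0\}$ and any $s$ columns
are independent. Let $\Theta$ be the supremum of
$|\ip{w(x)}d|/\norm{d_{S^c}}_1$ over $x\in\X_s(A)$ and nonzero null
vectors $d$. Uniform local recovery holds if $\Theta<1$ and fails if
$\Theta>1$. For $2\le|S|\le s$, the seminorm
$\nu_S(\xi)=\sup_d|\ip\xi{d_S}|/\norm{d_{S^c}}_1$ is computable by linear
programming. It satisfies $\nu_S(\xi)\le\Theta\norm\xi_1$, because each
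coordinate vector is an average of the limits of $w(x)$ used in
Theorem~\ref{Th_small}. For a fixed sign pattern, $w$ is Lipschitz on
$\norm x_\infty=1$. At fixed $s$, a grid of amplitudes therefore gives
$\Theta$ with relative error $\eta$ in time polynomial in the input size
and $1/\eta$.
\end{remark}

\subsection{Uniform Global Exact Recovery}
The reduction of Theorem~\ref{Th_point} is calibrated to one signal.
For uniform recovery, it must be calibrated to the worst signal, for
which no formula is needed.

Fix $s\ge2$, put $H=\{1,\ldots,2s-1\}$, and let $h$ be the indicator
vector of $H$ in any dimension $n\ge2s-1$. For nonzero $s$-sparse $x$
and $\tau\in[0,1]$, define
\[
 F(x,\tau)=\Phi(x)\sqrt{\norm{x+h}_2^2+\tau}-\norm{x+h}_1,
\]
and set
\[
 \Gamma(\tau)=\sup_{S\subseteq H}F(x,\tau),\qquad
 \widehat\Gamma=\sup_{|S\cap H|\le s-1}F(x,0).
\]
Both suprema range over nonzero $s$-sparse signals. The second also
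ranges over all dimensions, but by symmetry it suffices to take
$n=3s-1$.

\begin{lemma}\label{Lem_Gamma}
The function $\Gamma$ is admissible, and $\widehat\Gamma<\Gamma(0)$.
\end{lemma}
\begin{proof}
The signal $(-\one_s,0)$ gives
$\Gamma(\tau)\ge\Gamma(0)\ge\sqrt{s(s-1)}-(s-1)>2/5$. Convexity of the
$\ell_1$ norm and concavity of the square root give
\begin{align*}
 \norm{x+h}_1&\ge\norm x_1+\ip{\sgn(x)}h+\norm{h_{S^c}}_1,\\
 \sqrt{\norm{x+h}_2^2+\tau}&\le\norm x_2+\frac{\ip xh+s}{\norm x_2}.
\end{align*}
By Lemma~\ref{Lem_w}(iv), applied to $h$, it follows that
\[
 F(x,\tau)\le-\ip{w(x)}h-\norm{h_{S^c}}_1+\frac{s^{3/2}}{\norm x_2}
 \le\frac{s^{3/2}}{\norm x_2}.
\]
Thus the supremum defining $\Gamma$ can be restricted to
$\norm x_2\le5s^{3/2}$. On this set, $\norm{x+h}_2^2$ is bounded and is
at least $s-1$. Hence
$\partial F/\partial\tau=\Phi(x)/\bigl(2\sqrt{\norm{x+h}_2^2+\tau}\bigr)$
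lies between a positive constant and $1$. The resulting bounds on
increments pass to the supremum. The graph of $\Gamma$ has a first-order
definition with rational coefficients, so $\Gamma$ is admissible.

For the second assertion, assume that $\widehat\Gamma>1/5$, since
otherwise there is nothing to prove. The triangle inequality and
$\sqrt s\norm h_2\le\norm h_1$ give $F(x,0)\le2\sqrt s\norm x_2$. The
supremum can therefore be restricted to the compact set on which
$1/(10\sqrt s)\le\norm x_2\le5s^{3/2}$, and it is attained at some $x$.
At least $s$ coordinates of $x$ in $H$ vanish.

If $x$ has nonzero entries outside $H$, move their absolute values to
distinct vanishing coordinates in $H$. This preserves $\Phi(x)$ and
$\norm{x+h}_1$ and strictly increases $\norm{x+h}_2$. Hence
$\widehat\Gamma<\Gamma(0)$.

Otherwise $S\subseteq H$ and $|S|\le s-1$. For $j\in H\setminus S$ and
the coordinate vector $e_j$, the right derivative of
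$t\mapsto F(x-te_j,0)$ at zero is
\[
 \frac{\norm{x+h}_2}{\norm x_2}-\frac{\Phi(x)}{\norm{x+h}_2}+1.
\]
It is positive because $\Phi(x)\le\sqrt s\le\norm{x+h}_2$. The signals
$x-te_j$ are $s$-sparse and supported in $H$, so again
$\widehat\Gamma<\Gamma(0)$.
\end{proof}

\begin{theorem}\label{Th_global}
Deciding whether a rational matrix provides uniform global recovery of
order $s$ takes polynomial time for $s=1$ and is coNP-complete for each
fixed $s\ge2$. Hardness holds for matrices providing uniform local
recovery of order $s$.
\end{theorem}
\begin{proof}
For $s=1$, the property holds exactly when no two nonzero columns are
parallel, by the proof of Theorem~\ref{Th_point}.

For membership in coNP, apply Lemma~\ref{Lem_witness}. A certificate
specifies the support and signs of $x$, together with either the support
of a circuit or the support $T$ and signs of $x'$. In the latter case,
$x'_T=(A_T^\top A_T)^{-1}A_T^\top Ax$ is linear in $x_S$. The sign
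constraints, the condition $Ax\ne0$, and the requirements in (a) or (b)
form a polynomial system of degree at most four in at most $s$
variables. Its solvability is decidable in polynomial time.

For hardness, take $\Gamma$ from Lemma~\ref{Lem_Gamma} and an integer
$C>\max\{4s,\Gamma(1)\}$. Choose the constant $R$ in
Lemma~\ref{Lem_tail} so large that also
\begin{equation}\label{Eq_R}
 C\sqrt{s/R}+2sC/R<\Gamma(0)-\widehat\Gamma.
\end{equation}
Define $A$ by \eqref{Eq_kernel} with $K=2s-1$. As in
Theorem~\ref{Th_point}, uniform local recovery holds, and $\X_s(A)$
contains all nonzero $s$-sparse signals.

Let $d=(\one_K,z)$ be a null vector with $\norm z_1\le C$. The
inequality $\Phi(x+d)>\Phi(x)$ is equivalent to negativity of
\[
 G(x,d):=\Phi(x)\norm{x+d}_2-\norm{x+d}_1.
\]
If $S\subseteq H$, then
\begin{equation}\label{Eq_head}
 G(x,d)=F(x,\norm z_2^2)-\norm z_1.
\end{equation}
When $\I$ has a solution, Lemma~\ref{Lem_tail}(ii) and the definition of
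$\Gamma$ make \eqref{Eq_head} positive for some $x$ and $d$. Uniform
global recovery then fails.

Suppose that $\I$ has no solution. Let $x\in\X_s(A)$ and
$0\ne d\in\ker(A)$. If $d$ is not concentrated, then
$\Phi(x+d)>\Phi(x)$ by \eqref{Eq_diffuse} and Lemma~\ref{Lem_LL}(iii).
Otherwise, scale $x$ and $d$ by a common nonzero factor so that
$d=(\one_K,z)$ with $\norm z_1\le C$. If $S\subseteq H$, then
$G(x,d)<0$ by \eqref{Eq_head} and Lemma~\ref{Lem_tail}(iii). If
$S\not\subseteq H$, then $|S\cap H|\le s-1$. Moreover,
\[
 \norm{x+d}_2\le\norm{x+h}_2+\norm z_2,\qquad
 \norm{x+d}_1\ge\norm{x+h}_1+\norm z_1-2s\norm z_\infty.
\]
By \eqref{Eq_spread}, Lemma~\ref{Lem_tail}(i), and \eqref{Eq_R},
\[
 G(x,d)\le\widehat\Gamma+C\sqrt{s/R}+2sC/R-\Gamma(0)<0.
\]
Thus every signal in $\X_s(A)$ is globally recovered.
\end{proof}

At fixed order, the sufficient local condition of \cite{LL} can be checked
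by polynomially many linear programs. The two sufficient global
conditions in \cite[Theorem 4.10]{LL} behave differently.

\begin{corollary}\label{Cor_sufficient}
For each fixed $s\ge1$, each of the following properties of a rational
matrix is coNP-hard to decide.
\begin{itemize}
\item[(i)] $\Phi(d)>2\sqrt s$ for every nonzero $d\in\ker(A)$.
\item[(ii)] $\norm{d_{T^c}}_1>\sqrt s\norm d_2$ for every nonzero
$d\in\ker(A)$ and every $|T|\le s$.
\end{itemize}
\end{corollary}
\begin{proof}
Use \eqref{Eq_kernel} with $K=1$ and
$\Gamma(\tau)=2\sqrt{s(1+\tau)}-1$ for (i), and with $K=s$ and
$\Gamma(\tau)=\sqrt{s(s+\tau)}$ for (ii). Both functions are admissible.
Take $C>\max\{4s,\Gamma(1)\}$. By \eqref{Eq_diffuse}, a nonzero null
vector that is not concentrated satisfies (i), and hence (ii), since
$\norm{d_T}_1\le\sqrt s\norm d_2$. For $d=(\one_K,z)$ with
$\norm z_1\le C$, one has $\norm z_\infty\le1$, and the condition in
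question reads $\norm z_1>\Gamma(\norm z_2^2)$. By Lemma~\ref{Lem_tail},
the property holds exactly when $\I$ has no solution.
\end{proof}

\section*{Conclusions}
Unless $\mathrm P=\mathrm{NP}$, the polynomial-time test for local
recovery of one signal extends to uniform local recovery exactly up to
order nine, and to global recovery only at order one. In all remaining
cases of fixed order, the decision problem is coNP-complete. The change
in the coefficient $c_s$ between orders nine and ten therefore marks a
computational threshold for every exact recovery test.

The local and global lower bounds have different sources. Global recovery
depends on the Euclidean norm of a null vector outside the support.
Uniform local recovery of order at least ten compares a polyhedral
function with a strictly convex one, and the outcome can alternate
exponentially often along a single line of signals. The local difficulty
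arises only near the recovery boundary, where
Remark~\ref{Rem_margin} gives no decision. Neither mechanism is present
in $\ell_1$ minimization.

\end{document}
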